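# Inference on Linear Regressions with Two-Way Unobserved Heterogeneity of Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on the slope of a linear panel regression whose unobserved heterogeneity is an unknown function of multivariate unit and time effects. With observed effects, structure such as additivity removes the curse of dimensionality. With latent effects the structure holds in unknown coordinates, and proxies need not preserve it. We show that it can still be exploited. Suppose the function separates the effects and belongs to a class with equicontinuous gradients and metric entropy $o(u^{-2})$. Then least squares over the function and the effects is first-order equivalent to least squares with the function known. A two-way ridge correction gives a $\sqrt{NT}$-normal slope estimator with the oracle distribution, in any dimension and without sample splitting. For additive heterogeneity we obtain the same distribution in polynomial time, using one continuous derivative and no knowledge of the dimension. Lower bounds show that entropy $O(u^{-2})$ is not enough, and neither is Lipschitz continuity.

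## 1 Introduction

Consider the panel regression
$$
Y_{it}=X_{it}'\beta_0+g(\alpha_i,\gamma_t)+\varepsilon_{it},\qquad X_{it}=g_X(\alpha_i,\gamma_t)+\eta_{it},\qquad i\le N,\ t\le T. \tag{1}
$$
Here $X_{it}\in\mathbb R^K$ is observed, the effects $\alpha_i\in\mathbb R^{d_\alpha}$ and $\gamma_t\in\mathbb R^{d_\gamma}$ are latent, and $g$ and $g_X$ are unknown. The benchmark is an oracle who knows the functions and the effects, and regresses $\eta_{it}'\beta_0+\varepsilon_{it}$ on $\eta_{it}$.

Two special cases are well understood. If the functions are known, estimating the effects causes biases of order $1/T+1/N$, which can be corrected (Bai, 2009; Fernández-Val and Weidner, 2016). If the effects are observed, it is enough to learn the functions faster than $(NT)^{-1/4}$ (Robinson, 1988; Chernozhukov et al., 2018). Additive or compositional structure delivers that rate in any dimension (Stone, 1985; Schmidt-Hieber, 2020).

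When both are unknown, existing methods first construct proxies, which recover the effects up to an unknown change of coordinates. Smoothness survives this change, but structure generally does not. For example, the singular functions of $\sum_k h_k(\alpha_k,\gamma_k)$ typically each involve every coordinate of $\alpha$. An additive function of them need not be additive in $\alpha$.

Our starting point is Freeman and Kristensen (2026a). They argue heuristically that two-way smoothing removes the incidental parameter biases for general nonparametric first steps. Their formal result concerns an additive smoother on singular-function proxies. It assumes singular value decay corresponding to a ratio of smoothness to dimension above $8/3$. We make three contributions.

First, we prove a general theorem in which dimension plays no separate role. It covers any class with equicontinuous gradients that meets the usual entropy and approximation conditions for *observed* effects. Least squares over this class and the latent effects behaves as if the functions were known (Theorem 1). The coordinates in which the structure holds need not be identified. This yields the incidental parameter biases explicitly, and a two-way correction that attains the oracle distribution (Theorem 2). The errors may be heteroskedastic and weakly dependent in both dimensions, with unknown ordering.

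Second, for the additive model we construct a polynomial-time estimator that attains the oracle distribution with one continuous derivative, in every dimension (Theorem 3). The latent coordinates may be dependent. The estimator uses no information about their number or about the smoothness.

Third, we show that the entropy and smoothness conditions sit at the boundary of what is possible (Theorem 4).

Among related work, Freeman and Weidner (2023) obtain convergence rates for $\beta_0$. Beyhum and Mugnier (2025) prove normality for twice differentiable functions after clustering on injective moments, with an approximation error that depends on the dimension. Freeman and Kristensen (2026b) establish the validity of singular-function proxies, and Chen and Freeman (2026) adapt projection and smoothing methods to weak factors. Feng (2023) and Shen and Xiu (2024) give rates for the common component using local principal components and autoencoders. A rate for the common component does not settle our question, because its squared error is at least of the order of the oracle's standard error. Lachapelle et al. (2023) prove population identification of latent coordinates in additive models.

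Our results have limits. We take $N$ and $T$ of the same order and assume sub-Gaussian tails, whereas Beyhum and Mugnier (2025) allow more general panel shapes and tails. Like them, and unlike Freeman and Kristensen (2026a), we control for all effects that enter either equation in (1). The general estimator requires a global minimisation, and we claim polynomial time only for the additive model.

Section 2 contains the general theory, Section 3 the additive estimator and Section 4 the lower bounds. Section 5 concludes. Proofs are in the Appendix.

## 2 A general theory for estimation of $\beta$

Let $p=K+1$, $Z_{it}=(Y_{it},X_{it}')'$ and $g_Z=(g+g_X'\beta_0,\,g_X')'$. Then
$$
Z_{it}=\Gamma_{it}+E_{it},\qquad \Gamma_{it}=g_Z(\alpha_i,\gamma_t),\qquad E_{it}=(\varepsilon_{it}+\eta_{it}'\beta_0,\ \eta_{it}')'.
$$
With $b=(1,-\beta_0')'$ we have $b'E_{it}=\varepsilon_{it}$. Throughout, $N,T\to\infty$ with $N/T$ bounded away from zero and infinity, and
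$$
n=\sqrt{NT},\qquad \delta=n^{-1/2}=(NT)^{-1/4}.
$$

We write $|\cdot|$ for the Euclidean or Frobenius norm. For arrays, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ average over the indices $i,t$ that are present. Thus $\|\Gamma\|^2=(NT)^{-1}\sum_{it}|\Gamma_{it}|^2$ and $\|\Gamma_{i\cdot}\|^2=T^{-1}\sum_t|\Gamma_{it}|^2$. The $k$th coordinate of an array $U$ is the $N\times T$ matrix $U_k$.

In this section the effects are nonrandom. The data-generating process may change with $n$, provided $\beta_0$ stays bounded and the constants below are fixed.

**Assumption 1.** (i) $\mathbb E\exp(\sum_{it}v_{it}'E_{it})\le\exp(\sigma^2\sum_{it}|v_{it}|^2/2)$ for all nonrandom $v$. (ii) $\mathbb E[\varepsilon\mid X]=0$ and $\operatorname{Var}(\operatorname{vec}\varepsilon\mid X)\preceq\sigma^2I$. (iii) $n^{-2}\sum_{it}\eta_{it}\eta_{it}'\to_P\Omega_X\succ0$ and $n^{-1}\sum_{it}\eta_{it}\varepsilon_{it}\to_d\mathcal N(0,\Sigma)$.

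Part (i) holds for any linear transformation, with bounded operator norm, of independent centred and uniformly sub-Gaussian shocks.

**Assumption 2.** The effects lie in $\Omega_\alpha=[0,1]^{d_\alpha}$ and $\Omega_\gamma=[0,1]^{d_\gamma}$. Their empirical distributions converge weakly to laws with positive densities.

### 2.1 Least squares with latent effects

Fix $L<\infty$ and a nondecreasing function $\omega$ with $\omega(0+)=0$. Call $f:\Omega_\alpha\times\Omega_\gamma\to\mathbb R^p$ *regular* if
$$
|f|\le L,\qquad|\nabla f|\le L,\qquad|\nabla f(z)-\nabla f(\tilde z)|\le\omega(|z-\tilde z|).
$$
A triple $\theta=(f,a,c)$, with $a\in\Omega_\alpha^N$ and $c\in\Omega_\gamma^T$, generates the array $\Gamma_\theta=(f(a_i,c_t))_{it}$. Call it *$\kappa$-separated* if, for all $x,\tilde x\in\Omega_\alpha$ and $y,\tilde y\in\Omega_\gamma$,
$$
\|f(x,c_\cdot)-f(\tilde x,c_\cdot)\|\ge\kappa|x-\tilde x|,\qquad \|f(a_\cdot,y)-f(a_\cdot,\tilde y)\|\ge\kappa|y-\tilde y|.
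$$

**Assumption 3.** $g_Z$ is regular and $(g_Z,\alpha,\gamma)$ is $2\kappa$-separated for some $\kappa>0$.

For a fixed $C^1$ function this holds in large samples if $x\mapsto g_Z(x,\cdot)$ and $y\mapsto g_Z(\cdot,y)$ are injective with injective derivatives. The reason is that their difference quotients and unit directional derivatives then form compact sets of nonzero continuous functions. Freeman and Kristensen (2026a,b) use conditions of this kind.

Let $\mathcal G_n$ be a class chosen by the researcher. Let $H_n(u)$ be the logarithm of its covering number at radius $u$ in the supremum norm.

**Assumption 4.** The members of $\mathcal G_n$ are regular, and
$$
\inf_{f\in\mathcal G_n}\|f-g_Z\|_\infty=o(\delta),\qquad \int_0^\delta\sqrt{H_n(u)}\,du\to0. \tag{2}
$$

The two conditions in (2) are the standard ones for an $o_P((NT)^{-1/4})$ regression rate when the effects are observed.

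Let $\Theta_n$ be the set of $\kappa$-separated triples with $f\in\mathcal G_n$. Here $d_\alpha$, $d_\gamma$ and $\kappa$ are treated as known. Our first step is $\hat\Gamma=\Gamma_{\hat\theta}$, where $\hat\theta\in\Theta_n$ satisfies
$$
\|Z-\Gamma_{\hat\theta}\|^2\le\inf_{\theta\in\Theta_n}\|Z-\Gamma_\theta\|^2+o_P(1/n). \tag{3}
$$

Put $G_{it}=\partial g_Z(\alpha_i,\gamma_t)/\partial\alpha'$. Let $\Pi_\alpha$ be the orthogonal projection onto the arrays $(G_{it}u_i)_{it}$ with $u_i\in\mathbb R^{d_\alpha}$. Define $\Pi_\gamma$ symmetrically, and set $\Pi=\Pi_\alpha+\Pi_\gamma$.

**Theorem 1.** *Under Assumptions 1(i) and 2–4,*
$$
\|\hat\Gamma-\Gamma-\Pi E\|=o_P\big((NT)^{-1/4}\big).
$$

The leading term $\Pi E$ is $O_P((NT)^{-1/4})$ and does not depend on $\mathcal G_n$. In particular, it is the same as for $\mathcal G_n=\{g_Z\}$. Not knowing the function therefore has no first-order cost.

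The theorem does not say that $\hat f$, $\hat a$ or $\hat c$ is consistent, and in general they are not. The proof shows that all triples that fit well have nearly the same tangent space, whatever coordinates they use. Their arrays lie near $e^{o(n)}$ translates of this space, and choosing among so few translates is asymptotically free.

### 2.2 The incidental parameter biases

Let $\hat E=Z-\hat\Gamma$. The Neyman orthogonal estimator $\hat\beta_{NO}$ is the pooled regression of the first coordinate of $\hat E$ on the others. Theorem 1 of Freeman and Kristensen (2026a) assumes that such an estimator has a bias of the form $B_\alpha/T+B_\gamma/N$. For our first step this can be proved.

For a $p\times p$ matrix $V$, let $S_i=T^{-1}\sum_tG_{it}'G_{it}$, $S_i^V=T^{-1}\sum_tG_{it}'VG_{it}$ and
$$
C_\alpha=\frac1{NT}\sum_{it}\Big(G_{it}S_i^{-1}S_i^VS_i^{-1}G_{it}'-G_{it}S_i^{-1}G_{it}'V-VG_{it}S_i^{-1}G_{it}'\Big).
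$$
Set $B_\alpha=\Omega_X^{-1}(0,I_K)C_\alpha b$, and define $C_\gamma$ and $B_\gamma$ symmetrically.

**Corollary 1.** *Suppose Assumptions 1–4 hold and the $E_{it}$ are independent with common covariance $V$. Then*
$$
\sqrt{NT}\,(\hat\beta_{NO}-\beta_0-B_\alpha/T-B_\gamma/N)\to_d\mathcal N(0,\Omega_X^{-1}\Sigma\Omega_X^{-1}).
$$

The biases need not vanish. If $K=1$, $\beta_0=0$, $V=I$ and $g=g_X=\alpha+\gamma$, then $B_\alpha=B_\gamma=-1/2$.

### 2.3 Two-way correction

Each row of $\Pi_\alpha E$ is a directional derivative of $x\mapsto g_Z(x,\gamma_\cdot)$, so it is approximately a combination of rows of $\Gamma$. A coarse smoother therefore removes it. Define
$$
\hat W_1=\frac1{NT}\sum_{k=1}^p\hat\Gamma_k\hat\Gamma_k',\qquad \hat W_2=\frac1{NT}\sum_{k=1}^p\hat\Gamma_k'\hat\Gamma_k,\qquad \hat M_j=\mu(\hat W_j+\mu I)^{-1},
$$
and let $\check Z_k=\hat M_1\hat E_k\hat M_2$. This is the two-way transformation of Freeman and Weidner (2023) and Freeman and Kristensen (2026a), applied to residuals. The ridge weights resemble the spectral transforms of Ćevid et al. (2020). Let $\hat\beta_{TW}$ be the pooled regression of the first coordinate of $\check Z$ on the others.

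**Theorem 2.** *Suppose Assumptions 1–4 hold, $\mu\to0$ and $\mu(NT)^{1/4}\to\infty$. Then*
$$
\sqrt{NT}\,(\hat\beta_{TW}-\beta_0)=\Omega_X^{-1}\frac1{\sqrt{NT}}\sum_{it}\eta_{it}\varepsilon_{it}+o_P(1)\to_d\mathcal N(0,\Omega_X^{-1}\Sigma\Omega_X^{-1}). \tag{4}
$$

**Corollary 2.** *Under Assumptions 1–3, conclusion (4) is attained in each of the following cases, for any $d_\alpha$ and $d_\gamma$.*

1. *$g_Z$ belongs to a known class of regular functions with entropy $H(u)=o(u^{-2})$.*
2. *$g_Z$ is built by a known finite scheme of sums, products and compositions. The $j$th unknown function in the scheme has $q_j$ scalar arguments and lies in a Hölder ball of order $s_j>\max\{1,q_j/2\}$.*
3. *$\mathcal G_n$ is a sieve of regular functions, such as smooth neural networks, that approximates $g_Z$ to accuracy $o(\delta)$. Its entropy satisfies $H_n(u)\le D_n\log(n/u)$ for $u\le1$, with $D_n\log n=o(n)$.*

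Case 2 includes $\psi(\alpha'\gamma)$, $\psi(|\alpha-\gamma|^2)$ and $\psi(\sum_{k,l}h_{kl}(\alpha_k,\gamma_l))$, with all unknown functions of any Hölder order above one.

**Remark 1.** Since $|\hat\Gamma_{it}-\Gamma_{it}|\le2L$, Theorem 1 gives $n^{-2}\sum_{it}|\hat E_{it}-E_{it}|^4\to_P0$. The heteroskedasticity-robust variance estimator built from $\hat E$ therefore differs by $o_P(1)$ from the one built from the true errors.

## 3 A polynomial-time estimator for the additive model

We now consider the additive model of Freeman and Kristensen (2026a),
$$
g_Z(\alpha_i,\gamma_t)=\sum_{k=1}^dh_k(\alpha_{ik},\gamma_{tk}),\qquad h_k\in C^1([0,1]^2;\mathbb R^p), \tag{5}
$$
with $d$ and the $h_k$ fixed and unknown. Let
$$
D_k(x)=\partial_1h_k(x,\cdot)-\int_0^1\partial_1h_k(x,y)\,dy
$$
denote the centred derivative, an element of $L^2([0,1];\mathbb R^p)$.

**Assumption 5.** (i) $(\alpha_i)$ and $(\gamma_t)$ are independent i.i.d. sequences with continuous positive densities $\pi_\alpha$ and $\pi_\gamma$ on $[0,1]^d$. (ii) Conditionally on the effects, the $E_{it}$ are independent and Assumption 1 holds. (iii) The maps $x\mapsto g_Z(x,\cdot)$ and $y\mapsto g_Z(\cdot,y)$ are injective. (iv) For each $k$, either $\{D_k(x):x\in[0,1]\}$ spans a space of dimension at most one, or $D_k(x)\ne0$ for every $x$.

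We call component $k$ *linear* if the span has dimension at most one, and *nonlinear* otherwise. Ordinary additive and interactive fixed effects are linear components.

### 3.1 First step: separating the coordinates

For weights $w=(w_t)$ with $w_t\in\mathbb R^p$, define the proxy $\lambda_i(w)=\langle w,Z_{i\cdot}\rangle$. Up to noise, it is a sum of functions of the separate coordinates of $\alpha_i$. We look for weights under which only one coordinate remains.

Two proxies for the same coordinate trace out a curve. For a nonlinear component they can be chosen so that the curve is nearly horizontal in one place and nearly vertical in another. In each place, one proxy is a function of the other with a small Lipschitz constant. Alternating between the two regressions then contracts the contribution of the other coordinates. The alternation is in the spirit of Breiman and Friedman (1985).

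Let $m=\lceil\log\log n\rceil$, and write $\|\cdot\|_{\mathcal W}$ for the root mean square over a set $\mathcal W$ of units. Algorithm 1 takes a block of the panel. It returns a projection $P$ acting on the units and a projection $Q$ acting on the periods. Its first step uses the pseudo-distance of Zhang et al. (2017) and the clustering rule of Gonzalez (1985).

**Algorithm 1.**

1. Compute $\hat d(i,j)=\max_{l\ne i,j}|\langle Z_{i\cdot}-Z_{j\cdot},Z_{l\cdot}\rangle|$. Choose $m$ units as centres, each as far as possible from the earlier ones, and assign every unit to its nearest centre. Group the periods in the same way. Let $Q$ project onto the period-group dummies.

2. List all *starts*. A start consists of two nonempty unions $\mathcal W_1,\mathcal W_2$ of unit groups, a tolerance $\tau\in\{1,1/2,\dots,1/m\}$, and two weight vectors $w_1^0,w_2^0$. The weights are constant on period groups and have entries in $\{j/m:|j|\le m^2\}$.

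3. For each start, set $w_1=w_1^0$ and repeat the following $\lceil\log_2n\rceil$ times. Let $w_2$ solve, to within $\delta$ of the optimal value,
$$
\min_{w,\phi}\ \|\lambda(w)-\phi(\lambda(w_1))\|_{\mathcal W_1}\quad\text{subject to}\quad\|w-w_2^0\|\le\tau,\quad\operatorname{Lip}(\phi)\le\sqrt\tau. \tag{6}
$$
Then update $w_1$ by the same rule with the subscripts exchanged.

4. For each start, truncate the final $\lambda_i(w_1)$ to $[-m,m]$, round it to a multiple of $\delta$, and split every unit group by the rounded value. Let $P$ project onto the span of all resulting dummies, over all starts, together with all $\lambda(w)$ for $w$ constant on period groups.

Problem (6) is a second-order cone program in $w$ and the fitted values of $\phi$. There are $\exp(O(m\log m))=n^{o(1)}$ starts. Hence the running time is bounded by a polynomial in $n$ that does not involve $d$, and $\operatorname{rank}P\le n^{1/2+o(1)}$. We need not determine which starts succeed, since the others only use up a negligible share of the degrees of freedom.

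### 3.2 Second step: estimation of $\beta$

Split the units and the periods into halves, as in Freeman and Weidner (2023). For each of the four blocks, compute $P$ from the other block with the same units, and $Q$ from the other block with the same periods. Replace each data matrix $Z_k$ in the block by $(I-P)Z_k(I-Q)$. Let $\hat\beta_A$ be the pooled regression on the transformed data.

**Theorem 3.** *Under (5) and Assumption 5, $\hat\beta_A$ satisfies (4).*

**Remark 2.** The enumeration in Step 2 establishes polynomial running time and has not been tuned for practice. The sample size at which the approximation (4) becomes accurate may grow quickly with $d$.

## 4 Sharpness of the conditions

Let $K=1$ and $N=T$, and let $(\varepsilon_{it},\eta_{it})$ be i.i.d. $\mathcal N(0,I_2)$. Say that an estimator *attains the oracle law* on a class $\mathcal G$ if $\sqrt{NT}(\hat\beta-\beta_0)\to_d\mathcal N(0,1)$ along every sequence of designs such that $|\beta_0|\le1$, $g_Z\in\mathcal G$, Assumption 2 holds, and $(g_Z,\alpha,\gamma)$ is $2\kappa$-separated. By Corollary 2, this is possible on every regular class with entropy $o(u^{-2})$.

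**Theorem 4.** *In each of the following cases there are $\kappa>0$ and a class $\mathcal G$ on which no estimator attains the oracle law.*

*(a) $d_\alpha=d_\gamma=1$, the class is uniformly bounded and Lipschitz, and its entropy is $O(\log(1/u))$.*

*(b) $d_\alpha=d_\gamma=d\ge3$, the class is bounded in the Hölder space $C^{d/2}$, and its entropy is $O(u^{-2})$.*

Part (a) shows that equicontinuous gradients cannot be weakened to bounded gradients, even in the additive model. The class is so small that it would cause no difficulty with observed effects. Part (b) shows that $o(u^{-2})$ cannot be weakened to $O(u^{-2})$. It also shows that, without structure, the required smoothness must grow with the dimension. The theorem does not exclude that particular classes of larger entropy can be handled by other methods.

## 5 Conclusion

Once the heterogeneity function separates the effects and has a controlled first derivative, the usual complexity conditions for orthogonal estimation with observed controls also suffice with latent two-way controls. The only first-order cost of latency is a parametric incidental parameter bias, which a two-way correction removes. In the additive model the oracle distribution can be reached in polynomial time. Panels with $N$ and $T$ of different orders, and efficient computation for other structured classes, are not covered here.

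## A Proofs of technical results

Constants $C$ do not depend on $n$ and may change between occurrences. All statements are for large $n$.

### A.1 Proofs for Section 2

We use three standard consequences of Assumption 1(i). Let $\mathcal S$ be a nonrandom set of arrays of norm at most $r$, with covering numbers $\mathcal N(u,\mathcal S)$. Dudley's inequality (Vershynin, 2018, Theorem 8.1.3) gives
$$
\mathbb E\sup_{\Delta\in\mathcal S}|\langle E,\Delta\rangle|\le\frac Cn\int_0^r\sqrt{1+\log\mathcal N(u,\mathcal S)}\,du. \tag{A.1}
$$
For a nonrandom linear map $A$ on arrays, and for each coordinate $k$,
$$
\mathbb E\|AE\|^2\le\sigma^2\operatorname{tr}(A^*A)/n^2,\qquad\|E_k\|_{op}=O_P(\sqrt n). \tag{A.2}
$$
The first bound follows from $\operatorname{Var}(\operatorname{vec}E)\preceq\sigma^2I$. The second follows from a union bound over nets of the unit spheres. If $A$ has bounded operator norm, $AE$ also satisfies Assumption 1(i), with another constant.

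By Assumption 2, each ball of radius $h$ centred in $\Omega_\alpha$ contains at least $c_hN$ of the $\alpha_i$, for some $c_h>0$, and likewise for periods. If a map $\varphi$ on a unit cube has gradient modulus $C\omega$, a finite difference gives
$$
\sup|\partial_j\varphi|\le2\sup|\varphi|/h+C\omega(h),\qquad0<h\le1/2. \tag{A.3}
$$

Separation gives $S_i\succeq4\kappa^2I$. So the diagonal $p\times p$ blocks of $\Pi_\alpha$ are $O(1/T)$, and similarly those of $\Pi_\gamma$ are $O(1/N)$. The first projection acts within rows and the second within columns. Only diagonal blocks therefore contribute to the trace of their product, and the Hilbert–Schmidt norm satisfies
$$
\|\Pi_\gamma\Pi_\alpha\|_{HS}^2=\operatorname{tr}(\Pi_\alpha\Pi_\gamma)=O(1). \tag{A.4}
$$
Both projections have rank $O(n)$, so (A.2) gives $\|\Pi_\alpha E\|+\|\Pi_\gamma E\|=O_P(\delta)$.

Define $\Theta_n(r)=\{\theta\in\Theta_n:\|\Gamma_\theta-\Gamma\|\le r\}$ and $\mathcal D(r)=\{\Gamma_\theta-\Gamma:\theta\in\Theta_n(r)\}$.

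**Lemma A.1.** *Fix $\tau\in(0,1]$. For every $r\ge\delta$, $\Theta_n(r)$ can be partitioned into $e^{o(n)}$ cells, uniformly in $r$, such that any two triples in a cell satisfy*
$$
\|f-\tilde f\|_\infty\le2\tau\delta,\qquad\|a-\tilde a\|+\|c-\tilde c\|\le Cr.
$$
*Moreover, for $0<u\le r$,*
$$
\log\mathcal N(u,\mathcal D(r))\le Cn\log(Cr/u)+H_n(u/4),\qquad\mathbb E\sup_{\Delta\in\mathcal D(r)}|\langle E,\Delta\rangle|\le Cr\delta. \tag{A.5}
$$

**Proof.** Partition $\Omega_\gamma$ into finitely many cubes of diameter at most $h$, where $\omega(h)\le\kappa/2$. Take $\theta\in\Theta_n(r)$ and let $\nu_q$ be the fraction of the $c_t$ in cube $q$. In each occupied cube choose a period $t_q$ that minimises the column error $\|f(a_\cdot,c_t)-\Gamma_{\cdot t}\|$. Then
$$
\sum_q\nu_q\|f(a_\cdot,c_{t_q})-\Gamma_{\cdot t_q}\|^2\le r^2.
$$
Replacing $c_t$ by $c_{t_q}$ changes $f(x,c_t)-f(\tilde x,c_t)$ by at most $\omega(h)|x-\tilde x|$. Separation therefore implies
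$$
\Big(\sum_q\nu_q|f(x,c_{t_q})-f(\tilde x,c_{t_q})|^2\Big)^{1/2}\ge\frac\kappa2|x-\tilde x|.
$$

Label $\theta$ by the element of a $\tau\delta$-net of $\mathcal G_n$ nearest to $f$, the pairs $(t_q,\nu_q)$, and the points $c_{t_q}$ rounded to a grid of mesh $\delta$. Add the corresponding data for units. There are at most $\exp(H_n(\tau\delta)+C\log n)$ labels. This is $e^{o(n)}$, because $\tau\delta\sqrt{H_n(\tau\delta)}\le\int_0^\delta\sqrt{H_n}\to0$.

If $\theta$ and $\tilde\theta$ share a label, then $|f(\tilde a_i,c_{t_q})-\tilde f(\tilde a_i,\tilde c_{t_q})|\le C\delta$. The two displays and the triangle inequality give $(\kappa/2)\|a-\tilde a\|\le2r+C\delta$. The bound for $c$ is symmetric.

For (A.5), take $\tau=1$. In each cell, $(a,c)$ lies in a ball of radius $Cr$ and dimension $O(n)$. Cover this ball at radius $u/(8L)$ and $\mathcal G_n$ at radius $u/4$. This gives the first bound. The second follows from (A.1), since $\int_0^r\sqrt{H_n}\le(r/\delta)\int_0^\delta\sqrt{H_n}$. ∎

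Let $J_i^\theta$ be the $Tp\times d_\alpha$ matrix that stacks $\partial f(a_i,c_t)/\partial\alpha'$ over $t$. Let $J_i$ stack the $G_{it}$, and let $P_i$ project onto the column space of $J_i$.

**Lemma A.2.** *For fixed $R$, $\sup_{\theta\in\Theta_n(R\delta)}N^{-1}\sum_i\|(I-P_i)J_i^\theta\|^2\to0$. The same holds for periods.*

**Proof.** Fix a small $h>0$. Call unit $i$ good if $\|f(a_i,c_\cdot)-\Gamma_{i\cdot}\|\le h^2$. At most $NR^2\delta^2/h^4=O(1)$ units are not good. Hence every ball of radius $h^2$ centred in $\Omega_\alpha$ contains the effect of a good unit.

Take a good unit $i$ and a coordinate vector $e_l$. Choose a sign $s$ with $\alpha_i+she_l\in\Omega_\alpha$, and a good unit $j$ with $\alpha_j$ within $h^2$ of that point. Separation gives $\kappa|a_j-a_i|\le2h^2+L(h+h^2)$, so $|a_j-a_i|\le Ch$. Expanding $f(a_j,c_\cdot)-f(a_i,c_\cdot)$ and $\Gamma_{j\cdot}-\Gamma_{i\cdot}$ to first order,
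$$
\|J_i^\theta(a_j-a_i)-shJ_ie_l\|\le Ch\{h+\omega(Ch)\}.
$$
Doing this for each $l$ gives a square matrix $A_i$ with $\|J_i^\theta A_i-J_i\|\le C\{h+\omega(Ch)\}$.

We have $\|J_iv\|\ge2\kappa|v|$ and $\|J_i^\theta v\|\le L|v|$ for all $v$. So for small $h$, $A_i$ is invertible with $\|A_i^{-1}\|_{op}\le L/\kappa$. It follows that $\|(I-P_i)J_i^\theta\|\le C\{h+\omega(Ch)\}$ for all good units. The other units contribute $O(1/N)$ to the average. Let $n\to\infty$ and then $h\to0$. ∎

**Lemma A.3.** *For fixed $R\ge1$ and nonrandom linear maps $A$ of bounded operator norm,*
$$
\sup_{\Delta\in\mathcal D(R\delta)}|\langle AE,(I-\Pi)\Delta\rangle|=o_P(\delta^2).
$$

**Proof.** Fix $\tau\in(0,1/5)$ and $h>0$, and take the cells of Lemma A.1 with $r=R\delta$. Since $N\delta^2$ and $T\delta^2$ are bounded, all but a bounded number of the $a_i$ and $c_t$ in any triple are within $h/4$ of their values in one fixed member of its cell. Record the exceptional indices and their values to accuracy $h/4$. This splits each cell into $n^{O(1)}$ parts, on each of which $|a_i-\tilde a_i|+|c_t-\tilde c_t|\le h$ for all $i,t$.

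Fix a member $\theta$ of one part, and define
$$
\mathcal J(u,v)_{it}=\partial_\alpha f(a_i,c_t)u_i+\partial_\gamma f(a_i,c_t)v_t.
$$
For $h$ small enough, every other member satisfies
$$
\|\Gamma_{\tilde\theta}-\Gamma_\theta-\mathcal J(\tilde a-a,\tilde c-c)\|\le2\tau\delta+CR\delta\,\omega(h)\le3\tau\delta.
$$

Note that $\|I-\Pi\|_{op}\le1$ and $I-\Pi=(I-\Pi)(I-\Pi_\alpha)-\Pi_\gamma\Pi_\alpha$. In the averaged norms, the map $u\mapsto(I-\Pi_\alpha)\mathcal J(u,0)$ has squared Hilbert–Schmidt norm $\sum_i\|(I-P_i)J_i^\theta\|^2$. By Lemma A.2, (A.4) and the symmetric argument for $v$,
$$
\|(I-\Pi)\mathcal J\|_{HS}^2=o(n)
$$
uniformly over parts. So $(I-\Pi)\mathcal J$ has bounded norm and only $o(n)$ singular values above any fixed positive level. It therefore maps a ball of radius $CR\delta$ into a union of $e^{o(n)}$ balls of radius $2\tau\delta$. Combining the parts,
$$
\log\mathcal N\big(5\tau\delta,(I-\Pi)\mathcal D(R\delta)\big)=o(n).
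$$

Apply (A.1) to $AE$, using this bound for $u\ge5\tau\delta$ and (A.5) for smaller $u$. The expected supremum is at most $C\delta^2\{\tau\sqrt{\log(CR/\tau)}+o(1)\}$. Let $\tau\to0$. ∎

**Proof of Theorem 1.** We first construct a feasible comparison point. Write $(\Pi_\alpha E)_{it}=G_{it}u_i$, where $u_i=S_i^{-1}T^{-1}\sum_tG_{it}'E_{it}$. Each $u_i$ is sub-Gaussian with variance parameter $C/T$, so $\max_i|u_i|=o_P(1)$.

Let $a_i^*$ be the point of $\Omega_\alpha$ nearest to $\alpha_i+u_i$. For fixed $h$, with probability tending to one, these two points differ only if $\alpha_i$ is within $h$ of the boundary, and then by at most $|u_i|$. The limiting fraction of such units vanishes as $h\to0$, and $\mathbb E|u_i|^2\le C\delta^2$. Hence $\|a^*-\alpha-u\|=o_P(\delta)$.

Define $c^*$ likewise, and choose $f^*\in\mathcal G_n$ with $\|f^*-g_Z\|_\infty=o(\delta)$. By (A.3), $\|\nabla f^*-\nabla g_Z\|_\infty\to0$. So $x\mapsto f^*(x,c_t^*)-g_Z(x,\gamma_t)$ has Lipschitz constant $o_P(1)$ uniformly in $t$, and symmetrically for units. Thus $\theta^*=(f^*,a^*,c^*)\in\Theta_n$ with probability tending to one. By Taylor expansion, $\Delta^*=\Gamma_{\theta^*}-\Gamma$ satisfies $\|\Delta^*-\Pi E\|=o_P(\delta)$.

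For every array $\Delta$,
$$
\|E-\Delta\|^2-\|E\|^2=\|\Delta-\Pi E\|^2-\|\Pi E\|^2-2\langle E,(I-\Pi)\Delta\rangle. \tag{A.6}
$$
At $\Delta^*$ the right side is $-\|\Pi E\|^2+o_P(\delta^2)$, by Lemma A.3. So (3) implies that $\hat\Delta=\hat\Gamma-\Gamma$ satisfies $\|\hat\Delta\|^2\le2\langle E,\hat\Delta\rangle+\delta^2$ with probability tending to one.

On this event, $2^j\delta<\|\hat\Delta\|\le2^{j+1}\delta$ with $j\ge1$ forces $\langle E,\hat\Delta\rangle\ge4^{j-1}\delta^2$. By (A.5) and Markov's inequality, this has probability at most $C2^{-j}$. Summing over large $j$ gives $\|\hat\Delta\|=O_P(\delta)$.

Lemma A.3 now applies to $\hat\Delta$ too. Comparing (A.6) at $\hat\Delta$ and $\Delta^*$ gives $\|\hat\Delta-\Pi E\|^2=o_P(\delta^2)$. ∎

**Lemma A.4.** *For nonrandom linear maps $A$ of bounded operator norm,*
$$
\langle\hat E,A\hat E\rangle=\langle(I-\Pi)E,A(I-\Pi)E\rangle+o_P(1/n).
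$$

**Proof.** Write $\hat E=(I-\Pi)E-U$, where $U=\hat\Delta-\Pi E$ has norm $o_P(\delta)$. It suffices to show that $\langle\tilde AE,U\rangle=o_P(\delta^2)$ for every nonrandom bounded $\tilde A$. We have
$$
U=(I-\Pi)\hat\Delta+\Pi U+(\Pi_\alpha\Pi_\gamma+\Pi_\gamma\Pi_\alpha)E.
$$
Lemma A.3 handles the first term. The second contributes at most $\|\Pi\tilde AE\|\,\|U\|=o_P(\delta^2)$. For the third, (A.2) and (A.4) give
$$
|\langle\tilde AE,\Pi_\alpha\Pi_\gamma E\rangle|\le\|\Pi_\alpha\tilde AE\|\,\|\Pi_\alpha\Pi_\gamma E\|=O_P(\delta^3),
$$
and symmetrically for $\Pi_\gamma\Pi_\alpha$. ∎

**Proof of Corollary 1.** Let $\hat V=n^{-2}\sum_{it}\hat E_{it}\hat E_{it}'$. By Lemma A.4, each entry of $\hat V-n^{-2}\sum_{it}E_{it}E_{it}'$ equals $\langle E,AE\rangle+o_P(1/n)$ for some $A$ of bounded norm and rank $O(n)$. By independence and bounded fourth moments, this form has variance $O(n^{-3})$.

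To compute its mean, note that
$$
\mathbb E[(\Pi_\alpha E)_{it}E_{it}']=\tfrac1TG_{it}S_i^{-1}G_{it}'V,\qquad\mathbb E[(\Pi_\alpha E)_{it}(\Pi_\alpha E)_{it}']=\tfrac1TG_{it}S_i^{-1}S_i^VS_i^{-1}G_{it}'.
$$
The formulas for $\Pi_\gamma$ are symmetric, and $\mathbb E[(\Pi_\alpha E)_{it}(\Pi_\gamma E)_{it}']=O(n^{-2})$. Thus
$$
\hat V=n^{-2}\sum_{it}E_{it}E_{it}'+C_\alpha/T+C_\gamma/N+o_P(1/n).
$$
The result follows from $\hat\beta_{NO}-\beta_0=\{\Omega_X+o_P(1)\}^{-1}(0,I_K)\hat Vb$. ∎

**Proof of Theorem 2.** Define $W_j$ and $M_j$ using $\Gamma$ in place of $\hat\Gamma$. Let $\mathcal M$ be the self-adjoint contraction that maps each matrix $U_k$ to $M_1U_kM_2$.

*Step 1: replacing the estimated smoothers.* In the nuclear norm,
$$
\|\hat W_j-W_j\|_*\le(\|\hat\Gamma\|+\|\Gamma\|)\|\hat\Delta\|=O_P(\delta).
$$
The resolvent identity gives $\|\hat M_j^2-M_j^2\|_*=O_P(\delta/\mu)=o_P(1)$. Also $\|\hat E_k\|_{op}\le\|E_k\|_{op}+n\|\hat\Delta\|=O_P(\sqrt n)$. Hence
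$$
\langle\check Z_k,\check Z_l\rangle=n^{-2}\operatorname{tr}(\hat E_k'\hat M_1^2\hat E_l\hat M_2^2)=\langle\mathcal M\hat E_k,\mathcal M\hat E_l\rangle+o_P(1/n).
$$
By Lemma A.4 we may replace $\hat E$ by $(I-\Pi)E$ on the right.

*Step 2: removing $\Pi E$.* Let $F_k(x)=(g_{Z,k}(x,\gamma_t))_t$. Since $M_2W_2M_2\preceq\mu I$, we have $\|M_2\Gamma_k'\|_{op}\le\sqrt{NT\mu}$. Apply this bound to the vector that averages the units with $|\alpha_i-x|\le h$. There are at least $c_hN$ of them, so
$$
\sup_x\|M_2F_k(x)\|\le Lh+\sqrt{\mu/c_h}.
$$
The left side therefore tends to zero. By (A.3), so does $\sup_x\|M_2\nabla F_k(x)\|$. As $S_i\succeq4\kappa^2I$, we conclude that $\|\mathcal M\Pi_\alpha\|_{op}\to0$. Symmetrically, $\|\mathcal M\Pi_\gamma\|_{op}\to0$.

Every term involving $\Pi E$ in the expression from Step 1 has the form $\langle\Pi_\bullet E,\Pi_\bullet\mathcal MAE\rangle$, with $\bullet\in\{\alpha,\gamma\}$ and $A$ nonrandom and bounded. The map $\Pi_\bullet\mathcal MA$ has rank $O(n)$ and norm $o(1)$. By (A.2), each such term is $O_P(\delta)\,o_P(\delta)$. Therefore
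$$
\langle\check Z_k,\check Z_l\rangle=\langle\mathcal ME_k,\mathcal ME_l\rangle+o_P(1/n).
$$

*Step 3: the score.* On $N\times T$ matrices, $0\preceq I-\mathcal M^2\preceq I$ and
$$
\operatorname{tr}(I-\mathcal M^2)\le2T\operatorname{tr}(I-M_1)+2N\operatorname{tr}(I-M_2)\le2(N+T)L^2/\mu=o(n^2).
$$
So $\|(I-\mathcal M^2)\eta_k\|=o_P(1)$ by (A.2), and the denominator of $\hat\beta_{TW}$ converges to $\Omega_X$. Given $X$, the difference
$$
\langle\eta_k,\varepsilon\rangle-\langle\mathcal M\eta_k,\mathcal M\varepsilon\rangle=\langle(I-\mathcal M^2)\eta_k,\varepsilon\rangle
$$
has mean zero and variance $o_P(n^{-2})$. Since $b'E_{it}=\varepsilon_{it}$, this proves (4). ∎

**Proof of Corollary 2.** We verify Assumption 4. In case 1, take $\mathcal G_n$ to be a minimal $\tau_n\delta$-net within the class, where $\tau_n\to0$ so slowly that its log-cardinality is $o(n)$. In case 2 the chain rule gives regularity. The entropy of Hölder balls (van der Vaart and Wellner, 1996, Theorem 2.7.1) gives $H(u)\le C\sum_ju^{-q_j/s_j}$, whose square root is integrable at zero. In case 3 the integral in (2) is $O(\delta\sqrt{D_n\log n})=o(1)$. ∎

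### A.2 Proofs for Section 3

We first study Algorithm 1 on one block. Let $L$ bound all $h_k$ and their gradients, and let $\omega$ be a modulus of continuity for these gradients.

**Lemma A.5.** *The largest diameter of a unit group, measured by $|\alpha_i-\alpha_j|$, is $o_P(1)$. The same holds for period groups.*

**Proof.** Conditionally on the effects, Bernstein's inequality gives
$$
\max_{i\ne l}|\langle Z_{i\cdot},Z_{l\cdot}\rangle-\langle\Gamma_{i\cdot},\Gamma_{l\cdot}\rangle|=o_P(1).
$$
The $\alpha_l$ become dense in the cube. By the uniform law of large numbers, $\hat d(i,j)=\rho(\alpha_i,\alpha_j)+o_P(1)$ uniformly, where
$$
\rho(x,\tilde x)=\sup_z\Big|\int\{g_Z(x,y)-g_Z(\tilde x,y)\}'g_Z(z,y)\pi_\gamma(y)\,dy\Big|.
$$
Taking $z=x$ and $z=\tilde x$ shows that $2\rho(x,\tilde x)\ge\int|g_Z(x,\cdot)-g_Z(\tilde x,\cdot)|^2\pi_\gamma$. By injectivity, $\rho$ is a continuous metric on the cube.

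If some unit is farther than $r>0$ from all $m$ centres, then the centres are pairwise farther apart than $r$. By compactness this has vanishing probability as $m\to\infty$. So the groups have $\rho$-diameter $o_P(1)$. Compactness again gives the claim for the Euclidean diameter. ∎

Fix a coordinate $k$. For an interval $I\subset[0,1]$ of positive length, let $\|\varphi\|_I$ be the root mean square of $\varphi(\alpha_i)$ over units with $\alpha_{ik}\in I$. Let $[\varphi]_I$ be the $L^2$ norm under the uniform distribution on the slab $\{x\in[0,1]^d:x_k\in I\}$.

**Lemma A.6.** *Fix $I$ and $\Lambda<\infty$. With probability tending to one, every additive function $\varphi$ with $\Lambda$-Lipschitz components satisfies*
$$
\|\varphi\|_I\le C_0[\varphi]_I+C\delta,\qquad[\varphi]_I\le C_0\|\varphi\|_I+C\delta.
$$
*The constant $C_0$ depends only on $\pi_\alpha$, and not on $I$.*

**Proof.** Cut each side of the slab into $q=\lceil1/\delta\rceil$ equal pieces. Let $\mathcal V$ be the space of additive step functions on this grid. Each $\varphi$ is within $C\delta$ of $\mathcal V$ in the supremum norm. Under the uniform distribution, the mean and the centred components of $v\in\mathcal V$ are orthogonal. Hence $\sup v^2\le(d+1)q[v]_I^2$.

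We use Theorem 1 of Cohen et al. (2013). Suppose a space of dimension $D$ satisfies $\sup v^2\le K_0\mathbb Ev^2$ for all its members. Then, over $N'$ independent draws, all empirical mean squares lie between $1/2$ and $3/2$ times their expectations with probability at least $1-2D\exp(-cN'/K_0)$, for an absolute $c>0$.

Apply this to the units in the slab, where $D$ and $K_0$ are $O(\sqrt n)$ and $N'$ is of order $n$. Their density relative to the uniform distribution on the slab lies between $\min\pi_\alpha/\max\pi_\alpha$ and its reciprocal. The claim follows. ∎

**Lemma A.7.** *For each nonlinear component $k$ there are points $\tilde\alpha_{ik}\in[0,1]$ with $\|\tilde\alpha_{\cdot k}-\alpha_{\cdot k}\|=O_P(\delta)$. With probability tending to one, the range of $P$ contains $(\varphi(\tilde\alpha_{ik}))_i$ for every real function $\varphi$.*

**Proof.** Put $f_l^w(x)=\langle w,h_l(x,\gamma_{\cdot l})\rangle$. Let $\bar e(w)$ and $r(w)$ be the mean and standard deviation of $\sum_{l\ne k}f_l^w(x_l)$ under the uniform distribution. Then
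$$
\lambda_i(w)=f_k^w(\alpha_{ik})+\bar e(w)+\zeta_i(w),\qquad\zeta_i(w)=\sum_{l\ne k}f_l^w(\alpha_{il})-\bar e(w)+\langle w,E_{i\cdot}\rangle.
$$
By (A.2), the last term has root mean square $O_P(\delta)$, uniformly over $w$ of bounded norm.

*Step 1: ideal weights.* Fix $s_1\in[0,1]$. By Assumption 5(iv), there is $s_2$ such that $D_k(s_1)$ and $D_k(s_2)$ are linearly independent. Choose $v_1,v_2$ in their span with $\int v_j'D_k(s_a)=1\{j=a\}$. These functions are continuous and integrate to zero. Set
$$
w_{j,t}^*=v_j(\gamma_{tk})/\pi_\gamma(\gamma_t),\qquad j=1,2.
$$
For $l\ne k$, $f_l^{w_j^*}(x)$ is an average of bounded i.i.d. variables with mean $\int v_j(y_k)'h_l(x,y_l)\,dy=0$. Hence $r(w_j^*)=O_P(\delta)$. Moreover, $(f_k^{w_j^*})'(x)\to_P\int v_j'D_k(x)$ uniformly in $x$.

*Step 2: a successful start.* Fix a small $\tau$ whose reciprocal is an integer. Choose $\ell>0$ such that
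$$
\Big|\int v_j'D_k(x)-1\{j=a\}\Big|\le\tau/2\qquad\text{whenever }|x-s_a|\le2\ell.
$$
Let $I_a$ and $I_a^+$ consist of the points of $[0,1]$ within $\ell$ and $2\ell$ of $s_a$. Let $\mathcal W_a$ be the union of the unit groups that meet $\{i:\alpha_{ik}\in I_a\}$.

By Lemma A.5, with probability tending to one, $\mathcal W_a\subset\{i:\alpha_{ik}\in I_a^+\}$ and the list contains weights with $\|w_j^0-w_j^*\|\le\tau$. Consider this start. Its $j$th constraint ball contains $w_j^*$, and every $w$ in that ball satisfies
$$
|(f_k^w)'(x)-1\{j=a\}|\le(2L+1)\tau,\qquad x\in I_a^+. \tag{A.7}
$$

Since $|I_a^+|\le2|I_a|$, the numbers of units in the two slabs differ by a factor of at most $3\max\pi_\alpha/\min\pi_\alpha$, with probability tending to one. So Lemma A.6 provides a constant $C_1$, depending only on $\pi_\alpha$, such that
$$
\|\zeta(w)\|_{\mathcal W_a}\le C_1r(w)+O_P(\delta),\qquad[\varphi]_{I_a}\le C_1\|\varphi\|_{\mathcal W_a}+O_P(\delta). \tag{A.8}
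$$
These bounds are uniform over $w$ in the constraint balls and over additive $\varphi$ with a fixed Lipschitz bound.

*Step 3: contraction.* Let $w_1$ be any point of its constraint ball. By (A.7), for small $\tau$ the function $f_k^{w_1}$ has slope at least $1/2$ on $I_1^+$. On that interval $f_k^{w_2^*}=\phi^*\circ f_k^{w_1}$, where
$$
\operatorname{Lip}(\phi^*)\le2(2L+1)\tau\le\sqrt\tau.
$$
Extend $\phi^*$ to $\mathbb R$ with the same constant. The pair consisting of $w_2^*$ and $\phi^*(\cdot-\bar e(w_1))+\bar e(w_2^*)$ is feasible in (6). So the optimal value is at most
$$
\|\zeta(w_2^*)\|_{\mathcal W_1}+\sqrt\tau\,\|\zeta(w_1)\|_{\mathcal W_1}\le C_1\sqrt\tau\,r(w_1)+O_P(\delta).
$$

Let $(w_2,\phi)$ be the computed solution, and define
$$
\varphi(x)=\sum_lf_l^{w_2}(x_l)-\phi\big(f_k^{w_1}(x_k)+\bar e(w_1)\big).
$$
This function is additive with bounded Lipschitz constants. At $\alpha_i$ it differs from the residual in (6) by at most $|\langle w_2,E_{i\cdot}\rangle|+\sqrt\tau|\zeta_i(w_1)|$. Thus $\|\varphi\|_{\mathcal W_1}\le2C_1\sqrt\tau\,r(w_1)+O_P(\delta)$.

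The coordinates are independent under the uniform distribution, so $[\varphi]_{I_1}\ge r(w_2)$. By (A.8),
$$
r(w_2)\le2C_1^2\sqrt\tau\,r(w_1)+O_P(\delta).
$$
The same holds with the subscripts exchanged, and one $O_P(\delta)$ bound serves for all iterations. Because $C_1$ does not depend on $\ell$, we may choose $\tau$ in advance so that $2C_1^2\sqrt\tau\le1/2$. After $\lceil\log_2n\rceil$ rounds, $r(w_1)=O_P(\delta)$, and hence $\|\zeta(w_1)\|_{\mathcal W_1}=O_P(\delta)$.

*Step 4: recovering the coordinate.* For $i\in\mathcal W_1$, take the truncated and rounded $\lambda_i(w_1)$ and subtract $\bar e(w_1)$. Move the result to the nearest point of $f_k^{w_1}(I_1^+)$, and let $\tilde\alpha_{ik}$ be its preimage in $I_1^+$. The function $f_k^{w_1}+\bar e(w_1)$ is bounded, so truncation cannot increase the error once $m$ is large. Hence $|\tilde\alpha_{ik}-\alpha_{ik}|\le2(|\zeta_i(w_1)|+\delta)$.

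By compactness, finitely many choices of $s_1$ give intervals $I_1$ that cover $[0,1]$. Assign each unit group to one corresponding set $\mathcal W_1$ that contains it, and use that start to define $\tilde\alpha_{ik}$ on the group. Within the group, $\tilde\alpha_{ik}$ depends only on the rounded proxy. So every function of it lies in the span of the dummies in Step 4 of the algorithm. ∎

**Proof of Theorem 3.** Fix a block and let $\mathcal MU=(I-P)U(I-Q)$, applied to each coordinate of an array. We first show that $\|\mathcal M\Gamma\|=o_P(\delta)$.

Let $\tilde\gamma_t$ be the effect of a representative of the period group of $t$ used in $Q$. By Lemma A.5, $\max_t|\tilde\gamma_t-\gamma_t|=o_P(1)$. For a nonlinear component, $\mathcal M$ annihilates the last three terms of
$$
h_k(\alpha_{ik},\gamma_{tk})-h_k(\tilde\alpha_{ik},\gamma_{tk})-h_k(\alpha_{ik},\tilde\gamma_{tk})+h_k(\tilde\alpha_{ik},\tilde\gamma_{tk}).
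$$
The whole expression is bounded by $|\alpha_{ik}-\tilde\alpha_{ik}|\,\omega(|\gamma_{tk}-\tilde\gamma_{tk}|)$. By Lemma A.7 its norm is $o_P(\delta)$.

A linear component has the form $A_k(x)+B_k(y)+f_k(x)v_k(y)$, with $f_k$ scalar and $\int v_k=0$. The first two terms are annihilated, because the ranges of $P$ and $Q$ contain the constants. Let $\mathcal L$ index the linear components with $v_k\ne0$, normalised so that $\int|v_k|^2=1$.

For $k\in\mathcal L$, work in the block that produced $P$. Average the weights $v_k(\gamma_{tk})/\pi_\gamma(\gamma_t)$ within period groups and centre them over $t$, obtaining $w_k$. These operations change the weights by $o_P(1)$. Then $\lambda(w_k)$ lies in the range of $P$, and
$$
\lambda_i(w_k)=\text{constant}+\sum_{l\in\mathcal L}c_{kl}f_l(\alpha_{il})+\sum_{l\text{ nonlinear}}f_l^{w_k}(\alpha_{il})+\langle w_k,E_{i\cdot}\rangle,
$$
where $c_{kl}=\langle w_k,v_l(\gamma_{\cdot l})\rangle\to_P1\{k=l\}$. By Lemma A.7, the nonlinear terms are within $O_P(\delta)$ of the range of $P$. The noise is $O_P(\delta)$. Inverting $(c_{kl})$ gives $\|(I-P)f_k(\alpha_{\cdot k})\|=O_P(\delta)$. Since $\|(I-Q)v_k(\gamma_{\cdot k})\|=o_P(1)$, these components also contribute $o_P(\delta)$.

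The $j$th coordinate of the score in the block is
$$
\langle\eta_j,\varepsilon\rangle+\langle\mathcal M\Gamma_{X,j},\mathcal Mb'\Gamma\rangle+\langle\mathcal M\Gamma_{X,j},\varepsilon\rangle+\langle\eta_j,\mathcal Mb'\Gamma\rangle-\langle(I-\mathcal M)\eta_j,\varepsilon\rangle,
$$
where $\Gamma_{X,j}=X_j-\eta_j$. The second term is $o_P(1/n)$. Conditionally on the effects, the projection $\mathcal M$ is independent of the errors in the block. So the third and fourth terms have conditional mean zero and variance $o_P(n^{-2})$.

Finally, $\operatorname{tr}(I-\mathcal M)\le T\operatorname{rank}P+Nm=o(n^2)$, so $\|(I-\mathcal M)\eta_j\|=o_P(1)$. Conditioning also on $X$ shows that the last term is $o_P(1/n)$. The same bounds give $\|\mathcal MX_j-\eta_j\|=o_P(1)$, which handles the denominator. Summing over the four blocks proves (4). ∎

### A.3 Proofs for Section 4

Both constructions hide a weak factor. The second-moment argument for undetectable factors is standard; see Onatski et al. (2013) for contiguity and Armstrong et al. (2022) for the consequences of weak factors in panels. Part (b) is a panel analogue of the random-bump lower bounds of Robins et al. (2009).

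**Proof of Theorem 4.** Here $n=N=T$. We use functions of the form
$$
g_Z^\pm(x,y)=(0,g_0(x,y))'+\vartheta\delta\,\xi(x)\zeta(y)(\pm1,1)',\qquad|\xi|,|\zeta|\le1,
$$
with a small constant $\vartheta>0$. The class $\mathcal G$ collects them over all $n$. Write $\xi_i=\xi(\alpha_i)$, $\zeta_t=\zeta(\gamma_t)$ and $\Gamma_{it}^0=g_0(\alpha_i,\gamma_t)$.

*Construction for (a).* Let $z(s)$ be a triangle wave with period 4, range $[-1,1]$ and slopes $\pm1$. Let $y(s)=s+9z(s)$. Each real number has a bounded number of preimages under $y$, all within distance 9 of it. One of them has $z\ge1/2$, because $y$ sweeps an interval of length $5>4$ while $z$ rises from $1/2$ to 1. Likewise, one has $z\le-1/2$. Hence
$$
q(s)=|y'(s)|\Big/\sum\big\{|z(\tilde s)|:\ y(\tilde s)=y(s),\ z(\tilde s)z(s)>0\big\}
$$
is periodic and, almost everywhere, bounded away from zero and infinity.

Let $R=4\lceil\sqrt n\rceil$, and let $s(\cdot)$ be the quantile function of the density proportional to $q$ on $[0,R]$. Set
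$$
\chi=y(s(\cdot))/R,\qquad\xi=\zeta=z(s(\cdot)),\qquad g_0(x,\tilde x)=\chi(x)+\chi(\tilde x).
$$
Draw the effects independently from the uniform distribution, and let $\mathcal F$ be generated by all $\chi(\alpha_i)$ and $\chi(\gamma_t)$. Given $\chi(\alpha_i)$, each preimage $s$ has probability proportional to $q(s)/|y'(s)|$. By the definition of $q$, the positive and negative values of $z$ cancel whenever all preimages lie in $[0,R]$. So $\mathbb E[\xi_i\mid\mathcal F]=0$ outside an event of probability $O(\delta)$, and likewise for $\zeta_t$.

The function $s(\cdot)/R=\chi-9\xi/R$ is bi-Lipschitz uniformly in $n$. Hence so is the curve $(\chi,\delta\xi)$, and the class is uniformly Lipschitz. By Hoeffding's inequality and the Borel–Cantelli lemma, $\|\xi_\cdot\|$ and $\|\zeta_\cdot\|$ are eventually bounded below by a positive constant, almost surely. The vectors $(0,1)'$ and $(\pm1,1)'$ are linearly independent, so separation holds for some $\kappa>0$.

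Periodicity gives $s(x)/R=x+O(\delta)$. So $g_Z^\pm(x,\tilde x)$ is within $C\delta$ of $(0,x+\tilde x)'$. Only $O(u^{-2})$ members of the class are farther than $u$ from this limit, and the entropy is $O(\log(1/u))$.

*Construction for (b).* Let $n=m^d$, and place both sets of effects at the centres $x_j$ of the $m^d$ cubes of a regular grid. Take $g_0(x,y)=x'y$ and $\xi(x)=\sum_j\varsigma_j\varphi(m(x-x_j))$. Here the $\varsigma_j$ are independent random signs, and $\varphi$ is smooth and supported in $(-1/2,1/2)^d$, with $|\varphi|\le\varphi(0)=1$. Let $\zeta$ be an independent copy of $\xi$, and let $\mathcal F$ be trivial.

Since $\delta=m^{-d/2}$, the perturbations are bounded in $C^{d/2}$, and their gradients vanish as $m\to\infty$. This gives regularity and separation. Only members with $m^d\le Cu^{-2}$ are farther than $u$ from $(0,g_0)'$. There are at most $2\cdot4^{m^d}$ members for each $m$, so the entropy is $O(u^{-2})$.

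*The two signs cannot be distinguished.* In either construction, let $P_\pm$ be the joint law of the data and $\mathcal F$ when $\beta_0=0$. Let $P_0$ be the corresponding law when $\vartheta=0$. Let $\tilde\xi$ and $\tilde\zeta$ be conditionally independent copies of $\xi$ and $\zeta$ given $\mathcal F$. The Gaussian likelihood gives
$$
\mathbb E_0\Big(\frac{dP_\pm}{dP_0}\Big)^2=\mathbb E\exp(2\vartheta^2A_1A_2),\qquad A_1=\frac1{\sqrt n}\sum_i\xi_i\tilde\xi_i,\quad A_2=\frac1{\sqrt n}\sum_t\zeta_t\tilde\zeta_t.
$$
The summands are independent, bounded by one, and have mean $O(n^{-1/2})$. By Hoeffding's inequality and $2A_1A_2\le A_1^2+A_2^2$, the expectation is at most $5/4$ for all $n$ if $\vartheta$ is small. Each $P_\pm$ is then within total variation $1/4$ of $P_0$. So no test between $P_+$ and $P_-$ is consistent.

*An oracle estimator would distinguish them.* Suppose $\hat\beta$ attains the oracle law, and fix an admissible sequence of functions $g_Z$ and effects. Under $\beta_0=0$, the log-likelihood ratio for $\beta_0=c/n$ is $cS_n-c^2/2+o_P(1)$, where $S_n=n\langle\eta,\varepsilon\rangle$.

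Let $(U,S)$ be any subsequential weak limit of $(n\hat\beta,S_n)$ under $\beta_0=0$. Both coordinates are standard normal. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), weighting by $e^{cS-c^2/2}$ gives the limit law of $n\hat\beta$ under $\beta_0=c/n$, which is $\mathcal N(c,1)$. Thus $\mathbb E[Ue^{cS-c^2/2}]=c$ for all $c$. Differentiating at zero gives $\mathbb E[US]=1$, so $U=S$. Hence $n\hat\beta=S_n+o_P(1)$.

Almost every realisation of our constructions is eventually admissible. By dominated convergence, this expansion also holds after averaging over them. Consequently, under $P_\pm$,
$$
n\langle X-\Gamma^0,Y\rangle-n\hat\beta=\pm\vartheta^2\|\xi_\cdot\|^2\|\zeta_\cdot\|^2+o_P(1).
$$
The left side is a function of the data and $\mathcal F$, and its sign is a consistent test between $P_+$ and $P_-$. This is a contradiction. ∎
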